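# Nested size bounds and the number of nonmajorized shapes in bounded-shape partition problems

Claude

*Autonomous unpublished manuscript*

**Abstract** Suppose $n$ nonnegative numbers are to be divided into $p$ parts, each with a prescribed range of sizes, so as to maximize a Schur convex function of the part sums. It is known that one candidate partition for each nonmajorized shape-type suffices, and that there is only one such type when no range lies strictly inside another. We ask how the number of types grows when ranges may be nested to depth $d$. The maximum is exactly the largest coefficient of $\prod_{k=1}^d(1+q+\cdots+q^{a_k})$, where the integers $a_k$ sum to $p-1$ and are as equal as possible. It equals $\lceil p/2\rceil$ for $d=2$, has order $p^{d-1}$ for fixed $d$, and for unrestricted depth is the bound conjectured by Chang, Chen, Guo, Hwang and Rothblum. We also give a polynomial test for a shape to be nonmajorized, list all nonmajorized types in polynomial time for fixed $d$, and characterize the bounds that admit a majorizing shape for every feasible $n$.

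**Keywords** Bounded-shape partition · Schur convex function · Majorization · Nested intervals · Product of chains

## 1. Introduction

Let $L\le U$ be nonnegative integer $p$-vectors and let $n$ be an integer with $\sum_i L_i\le n\le\sum_i U_i$. A *feasible shape* is an integer vector $x$ satisfying

$$L_i\le x_i\le U_i\quad(i=1,\dots,p),\qquad \sum_{i=1}^p x_i=n. \tag{1.1}$$

We call $[L_i,U_i]$ the *range* of part $i$. For a vector $v$ and a set $S$ of parts, we write $v(S)=\sum_{i\in S}v_i$.

Two vectors are *equivalent*, or of the same *type*, if they differ by a permutation of coordinates. For vectors with equal sums, $x$ *majorizes* $y$ if, for every $k$, the $k$ largest coordinates of $x$ sum to at least as much as those of $y$. The majorization is *strict* if $x$ and $y$ are not equivalent. A feasible shape is *nonmajorized* if no feasible shape strictly majorizes it, and *majorizing* if it majorizes all feasible shapes. A function $f$ is *Schur convex* if $f(x)\ge f(y)$ whenever $x$ majorizes $y$ (see Marshall and Olkin (1979)).

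These notions arise in the following problem, for which we take every $L_i\ge1$. Given $\theta_1,\dots,\theta_n\ge0$ and a Schur convex $f$, find a partition $\pi=(\pi_1,\dots,\pi_p)$ of $\{1,\dots,n\}$ whose vector of part sizes is a feasible shape and which maximizes

$$F(\pi)=f\Big(\sum_{j\in\pi_1}\theta_j,\dots,\sum_{j\in\pi_p}\theta_j\Big). \tag{1.2}$$

Bounded-shape partitions go back to Barnes et al. (1992). Hwang and Rothblum (2005) showed that a majorizing shape yields an optimal partition, namely one that gives larger numbers to larger parts. They also showed that a majorizing shape exists if the parts can be ordered so that

$$L_1\ge\cdots\ge L_p\quad\text{and}\quad U_1\ge\cdots\ge U_p. \tag{1.3}$$

Bianchi et al. (2011) treat real vectors under the same hypothesis.

Chang et al. (2006) dropped (1.3) and showed that it suffices to examine one partition for each nonmajorized shape-type. They bounded the number of these types by $2^{p-1}$ for $p\ge 4$, and conjectured the bound $\binom{p-1}{\lfloor (p-1)/2\rfloor}$. Their argument reduces the count to a forbidden-configuration problem for set families. With the estimate of Carroll and Katona (2008) for that problem, it gives $(1+O(1/p))\binom{p}{\lfloor p/2\rfloor}$, about twice the conjectured value.

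So there is one type under (1.3), while the general bounds are exponential. We ask what happens in between. Say that part $i$ *encloses* part $j$, written $i\supset j$, if $L_i<L_j$ and $U_j<U_i$. The *depth* of $(L,U)$ is the largest $d$ for which there are parts $i_1\supset\cdots\supset i_d$. Sorting the ranges lexicographically shows that (1.3) can be arranged exactly when the depth is 1. How many nonmajorized shape-types can there be with $p$ parts and depth at most $d$?

Let $a_1,\dots,a_d$ be nonnegative integers that sum to $p-1$ and differ by at most 1, and put

$$W(p,d)=\text{the largest coefficient of }\prod_{k=1}^d(1+q+\cdots+q^{a_k}). \tag{1.4}$$

We prove that the answer is $W(p,d)$ for all $p$ and $d$. The case $d=1$ is the theorem of Hwang and Rothblum, and the case $d\ge p-1$ is the conjecture of Chang et al. In between, $W(p,2)=\lceil p/2\rceil$, and $W(p,d)=\Theta(p^{d-1})$ for fixed $d$.

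A related parameter is used in interval statistics. There, variance and entropy bounds are known to be tractable for non-nested intervals (Xiang et al., 2007), and polynomial algorithms have been given for data that split into a fixed number of non-nested classes (see Nguyen et al. (2012)). Our enumeration algorithm borrows this splitting.

In Section 2, we show that being nonmajorized is a local property of a type. In Section 3, we prove that $W(p,d)$ is the exact maximum. In Section 4, we list the nonmajorized types in time $O(dp^4\log p\cdot W(p,d))$ and show that, for $f$ given by an oracle, their number is the worst-case number of evaluations needed whenever it exceeds one. In Section 5, we replace (1.3) by a necessary and sufficient condition for a majorizing shape to exist for every feasible $n$.

## 2. A local test for nonmajorized shapes

We use two standard facts. First, deleting coordinates on which two vectors agree does not affect whether one majorizes the other (Chang et al., 2006, Lemma 2.3).

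Second, suppose we *fill* the parts in a given order. That is, we start from $L$ and raise each coordinate in turn as far as its upper bound and the total $n$ allow. If $z$ is the result and $S$ is an initial segment of the order, then

$$z(S)=\min\{U(S),\,n-L(S^c)\}. \tag{2.1}$$

For any set $S$, the right-hand side bounds $y(S)$ for every real solution $y$ of (1.1). In particular, filling in the order (1.3) gives a majorizing shape.

Call a feasible shape $x$ *stable* if $x_i<x_j$ whenever $i\ne j$, $x_i<U_i$ and $x_j>L_j$. A nonmajorized shape is stable, since otherwise one unit could be moved from $j$ to $i$. The converse fails (Chang et al., 2006, Example 2.1). We will see that it holds when stability is required of the whole type.

**Lemma 2.1.** *Let $x$ and $y$ be inequivalent stable shapes whose Euclidean distance is least among all pairs of feasible shapes of the same two types. Put $P=\{i:x_i>y_i\}$ and $Q=\{i:x_i<y_i\}$. Then, after possibly interchanging $x$ and $y$, some $i\in P$ satisfies*

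$$y_i<L_j\le U_j<x_i\quad\text{for every } j\in Q. \tag{2.2}$$

**Proof:** Both $P$ and $Q$ are nonempty. Take $i\in P$ and $j\in Q$. Stability gives $x_i>x_j$ and $y_i<y_j$. Exchanging coordinates $i$ and $j$ in either vector changes the squared distance by $2(x_i-x_j)(y_i-y_j)<0$, so neither exchange is feasible. Hence

$$[\,x_i>U_j\ \text{ or }\ x_j<L_i\,]\quad\text{and}\quad[\,y_j>U_i\ \text{ or }\ y_i<L_j\,].$$

The inequalities $x_i>U_j$ and $y_j>U_i$ are incompatible, and so are $x_j<L_i$ and $y_i<L_j$. Thus either $y_i<L_j\le U_j<x_i$ or $x_j<L_i\le U_i<y_j$. In the second case $|x_j-y_j|>|x_i-y_i|$.

Now choose $i$ to maximize $|x_i-y_i|$ over all parts, and name the vectors so that $i\in P$. The first case then holds for every $j\in Q$. □

**Theorem 2.2.** *For a feasible shape $x$, the following are equivalent:*

*(a) $x$ is nonmajorized;*

*(b) no vector obtained from $x$ by moving one unit from a coordinate $j$ to a coordinate $i\neq j$ with $x_i\ge x_j$ is equivalent to a feasible shape;*

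*(c) every feasible shape equivalent to $x$ is stable.*

**Proof:** (a) ⇒ (b). Each such vector strictly majorizes $x$.

(b) ⇒ (c). An unstable feasible rearrangement of $x$ admits a feasible move of this kind, and the outcome is equivalent to one of the vectors in (b).

(c) ⇒ (a). Otherwise some nonmajorized $y$ strictly majorizes $x$. All feasible shapes of both types are stable, so we may replace $x$ and $y$ by a closest pair and apply Lemma 2.1. Name the two vectors so that (2.2) holds, and restrict them to $P\cup Q$. The largest coordinate of $x$ then exceeds that of $y$, while the smallest coordinate of $y$ is below that of $x$. So neither vector majorizes the other, a contradiction. □

## 3. The number of nonmajorized shape-types at a given depth

This section is devoted to the following result. Some values of $W(p,d)$ are given in Table 1.

**Theorem 3.1.** *Let $p,d\ge1$. Over all $(L,U,n)$ with $p$ parts and depth at most $d$, the maximum number of nonmajorized shape-types is $W(p,d)$.*

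**Table 1** $W(p,d)$ for $4\le p\le8$

| $p$ | $d=1$ | 2 | 3 | 4 | 5 | 6 | 7 |
|---|---|---|---|---|---|---|---|
| 4 | 1 | 2 | 3 | 3 | 3 | 3 | 3 |
| 5 | 1 | 3 | 4 | 6 | 6 | 6 | 6 |
| 6 | 1 | 3 | 5 | 7 | 10 | 10 | 10 |
| 7 | 1 | 4 | 7 | 10 | 14 | 20 | 20 |
| 8 | 1 | 4 | 8 | 13 | 18 | 25 | 35 |

We begin with a construction that attains the bound.

*Example 3.1.* Take $a_1,\dots,a_d$ as in (1.4), and let $q^r$ be a power with the largest coefficient. Put $K=dp+1$ and

$$n=3Kr+K(p-1-r)+2K.$$

Form $d$ classes of parts, where the parts of class $k$ have range $[K-k,\,3K+k]$. Class 1 has $a_1+1$ parts, and class $k\ge2$ has $a_k$ parts. The depth is at most $d$.

There are $W(p,d)$ integer vectors $h$ with $0\le h_k\le a_k$ and $\sum_k h_k=r$. For each of them, set $h_k$ parts of class $k$ to their upper bound and $a_k-h_k$ parts to their lower bound. Give the remaining part of class 1 the size

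$$t=2K-\sum_k k(2h_k-a_k).$$

As $K<t<3K$, this is a feasible shape. Different vectors $h$ give different types.

In a feasible rearrangement of this shape, the values $K-d$ and $3K+d$ fit only in class $d$, and for $d\ge2$ they fill that class. Repeating the argument for $d-1,\dots,2$ shows that every value stays in its class. So the values above $t$ are at upper bounds and those below $t$ are at lower bounds, which makes the rearrangement stable. By Theorem 2.2, all $W(p,d)$ types are nonmajorized.

For the upper bound, we first remove ties by passing to real data. A real solution of (1.1) is *maximal* if no real solution strictly majorizes it. Real data $(L,U,n)$ are *generic* if the $2p$ bounds are distinct, $\sum_iL_i<n<\sum_iU_i$, and $n$ is not a sum of $p$ bounds (repetitions allowed).

**Lemma 3.2.** *If integer data with $\sum_iL_i<n<\sum_iU_i$ have $N$ nonmajorized shape-types, then some generic data with the same number of parts and the same depth have at least $N$ maximal vectors.*

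**Proof:** Let $y$ be a real solution of (1.1). By (2.1), filling the parts in decreasing order of $y_i$ gives a feasible shape that majorizes $y$. Hence every nonmajorized shape is maximal.

Number the parts so that $(L_i,U_i)$ is lexicographically nondecreasing, and put

$$L_i^\varepsilon=L_i+2i\varepsilon,\qquad U_i^\varepsilon=U_i+(2i+1)\varepsilon.$$

For small $\varepsilon>0$ these bounds are distinct. For $i<j$, both before and after the perturbation, $j$ does not enclose $i$, and $i$ encloses $j$ exactly when $U_j<U_i$. So the depth is unchanged. Choose $n^\varepsilon$ within $\varepsilon$ of $n$ so that the new data are generic.

Let $x$ be a nonmajorized shape. Moving it into the new ranges and then correcting its sum gives solutions $x^\varepsilon$ for the new data with $x^\varepsilon\to x$. Among the solutions that majorize $x^\varepsilon$, one of largest Euclidean norm is maximal; call it $y^\varepsilon$. Every limit point of $y^\varepsilon$ satisfies (1.1) and majorizes $x$, so it is equivalent to $x$. Therefore $N$ inequivalent choices of $x$ give $N$ distinct vectors $y^\varepsilon$ when $\varepsilon$ is small. □

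Until the proof of Theorem 3.1, the data are generic. Put $w_i=U_i-L_i$, and write $i\succ j$ if $L_i>L_j$ and $U_i>U_j$. Any two parts are related either by $\supset$ or by $\succ$.

Part $i$ is *upper*, *middle* or *lower* in $x$ according as $x_i=U_i$, $L_i<x_i<U_i$ or $x_i=L_i$. The next lemma is a real version of Lemma 2.4 of Chang et al. (2006).

**Lemma 3.3.** *Let $x$ be maximal.*

*(a) There is exactly one middle part $m=m(x)$, and $x_m$ is not equal to any bound.*

*(b) If $i\succ j$, then $i$ is upper or $j$ is lower.*

*(c) Suppose $m\supset k$. Then $x_m<L_k$ if $k$ is upper, and $x_m>U_k$ if $k$ is lower.*

**Proof:** There are no distinct $i,j$ with both $x_i$ and $x_j$ in the open interval $(L_j,U_i)$. Otherwise we could give $i$ slightly more than the larger value and $j$ correspondingly less than the smaller one, obtaining a solution that strictly majorizes $x$.

This rules out two middle parts (take $i$ to be the one with the larger value), and genericity gives the rest of (a). It also gives (b) directly. For (c), take $(i,j)=(m,k)$ if $k$ is upper, and $(i,j)=(k,m)$ if $k$ is lower. □

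Call a part *inner* if it encloses no part, and *outer* otherwise. Let $O$ be the set of outer parts. Every outer part encloses an inner one. Number the inner parts so that

$$1\succ2\succ\cdots\succ c,$$

and put $\sigma_j=w_1+\cdots+w_j$, with $\sigma_0=0$.

A pair $(j,j+1)$ of inner parts is a *link* if their ranges intersect, and a *gap* otherwise. The gaps cut $1,\dots,c$ into *blocks*. Fix a block of largest size $\kappa$ and call it the *main block*. Inner ranges with a common point belong to one block, so there are at most $\kappa$ of them.

We now attach to each maximal $x$ an inner part $j(x)$ and a set $A(x)\subseteq O$. If $m=m(x)$ is inner, we call $x$ *neutral*, put $j(x)=m$, and let $A(x)$ be the set of outer upper parts.

Suppose instead that $m$ is outer. By Lemma 3.3(b), the inner upper parts are $1,\dots,g$ for some $g\geq 0$. If $m$ encloses an inner upper part, then $U_m>U_g$. Since Lemma 3.3(b) excludes $m\succ g$, it follows that $m\supset g$. Likewise, if $m$ encloses an inner lower part, then $m\supset g+1$. When both happen we call $x$ *split*. Lemma 3.3(c) then gives

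$$U_{g+1}<x_m<L_g, \tag{3.1}$$

so $(g,g+1)$ is a gap, which we call the gap of $x$. We distinguish two cases.

- $x$ is *rounded down* if it is not split and $m\supset g$, or if it is split and its gap comes after the main block. Then $j(x)=g$, and $A(x)$ is the set of outer upper parts.
- $x$ is *rounded up* if it is not split and $m\supset g+1$, or if it is split and its gap comes before the main block. Then $j(x)=g+1$, and $A(x)$ consists of the outer upper parts together with $m$.

In all cases, the inner parts before $j(x)$ are upper and those after it are lower. Changing the signs of all data reverses the numbering of the inner parts, exchanges rounding up with rounding down, and replaces $A(x)$ by $O\setminus A(x)$. We refer to this as *reflection*.

With $j=j(x)$, define

$$\alpha(x)=\begin{cases}L_m&\text{if $x$ is rounded down,}\\ L_j&\text{otherwise,}\end{cases}\qquad \beta(x)=\begin{cases}U_m&\text{if $x$ is rounded up,}\\ U_j&\text{otherwise.}\end{cases}$$

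Finally, put $\mu(x)=n-\sum_iL_i-w(A(x))$. Then

$$\mu(x)=\begin{cases}\sigma_{j-1}-(U_m-x_m)&\text{if $x$ is rounded up,}\\ \sigma_{j-1}+(x_j-L_j)&\text{if $x$ is neutral,}\\ \sigma_j+(x_m-L_m)&\text{if $x$ is rounded down.}\end{cases} \tag{3.2}$$

By Lemma 3.3(c), $x_m>U_j$ in the first case and $x_m<L_j$ in the third. So in all three cases

$$\sigma_{j-1}-(\beta(x)-U_j)<\mu(x)<\sigma_j+(L_j-\alpha(x)). \tag{3.3}$$

**Lemma 3.4.** *Let $x$ be maximal and $j=j(x)$.*

*(a) If $k\in O\setminus A(x)$, then $L_k<L_j$. If also $U_k>U_j$, then $L_k\le\alpha(x)$.*

*(b) If $k\in A(x)$, then $U_k>U_j$. If also $L_k<L_j$, then $U_k\ge\beta(x)$.*

**Proof:** By reflection it suffices to prove (a). If $k=m$, then $x$ is rounded down and both claims are clear. So let $k$ be lower.

Suppose $L_k>L_j$, and let $l$ be an inner part enclosed by $k$. Then $L_l>L_j$, so $l<j$ and $l$ is upper. Also $U_k>U_l>U_j$, so $k\succ j$. By Lemma 3.3(b), $j$ is lower, which means that $x$ is rounded up and $m\supset j$. Now $L_k>L_m$, and Lemma 3.3(b) excludes $k\succ m$. Hence $m\supset k\supset l$. Lemma 3.3(c) gives $U_k<x_m<L_l$, contradicting $k\supset l$.

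The second claim needs proof only when $x$ is rounded down. If $L_k>L_m$, then again $m\supset k$. So $U_k<x_m<L_j$, contradicting $U_k>U_j$. □

The next lemma compares two maximal vectors. Part (a) rests on the observation behind Erdős's (1945) solution of the Littlewood–Offord problem: a subset sum cannot stay in a short interval when long summands are added to it.

**Lemma 3.5.** *Let $x\ne y$ be maximal vectors with $A(x)\subseteq A(y)$.*

*(a) Suppose $j(y)\le j(x)$, and let $\rho$ be the largest number of ranges among those of $j(y),\dots,j(x)$ that have a common point. Then $|A(y)\setminus A(x)|<\rho$.*

*(b) $j(x)\ne j(y)$.*

*(c) If $j(x)<j(y)$, then $x$ is split and rounded down, or $y$ is split and rounded up.*

**Proof:** (a) Let $D=A(y)\setminus A(x)$. For $k\in D$, Lemma 3.4 first gives

$$L_k<L_{j(x)}\le L_{j(y)},\qquad U_k>U_{j(y)}\ge U_{j(x)}.$$

It then gives $L_k\le\alpha(x)$ and $U_k\ge\beta(y)$. The ranges of $j(y),\dots,j(x)$ lie in $[L_{j(x)},U_{j(y)}]$ and cover each point at most $\rho$ times. Hence, by (3.3),

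$$\begin{aligned}|D|\,(\beta(y)-\alpha(x))&\le w(D)=\mu(x)-\mu(y)\\ &<\rho\,(U_{j(y)}-L_{j(x)})+(L_{j(x)}-\alpha(x))+(\beta(y)-U_{j(y)})\\ &\le\rho\,(\beta(y)-\alpha(x)).\end{aligned}$$

(b) Suppose $j(x)=j(y)=j$. By (a), $A(x)=A(y)$, so $\mu(x)=\mu(y)$. The three cases of (3.2) place $\mu$ below, inside and above $[\sigma_{j-1},\sigma_j]$, respectively. So $x$ and $y$ fall under the same case.

If they are neutral, they have the same middle part. If they are rounded down, Lemma 3.4(a) gives $L_{m(x)}\le\alpha(y)=L_{m(y)}$, and likewise the reverse inequality. So again $m(x)=m(y)$. The case of rounding up follows by reflection. Thus $x$ and $y$ have the same upper, middle and lower parts, whence $x=y$, a contradiction.

(c) Some part $k$ has $x_k>y_k$. It is outer, because $x\le y$ on the inner parts.

Since $x_k>L_k$, either $k\in A(x)$ or $k=m(x)$, and in both cases $U_k>U_{j(x)}$. Since $y_k<U_k$, either $k\notin A(y)$ or $k=m(y)$, and in both cases $L_k<L_{j(y)}$. So $k$ encloses both $j(x)$ and $j(y)$.

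If $k\notin A(x)$, then $k=m(x)$ and $x$ is rounded down. It is split, because $j(x)$ is upper and $j(y)$ is lower in $x$. If $k\in A(x)\subseteq A(y)$, then $k=m(y)$, and in the same way $y$ is rounded up and split. □

Different maximal vectors can have the same set $A(x)$. The following inequality, which is the heart of the proof, shows that each repetition costs two inner parts.

**Lemma 3.6.** *Let $Z$ be a set of $s$ maximal vectors. Suppose the sets $A(x)$, $x\in Z$, are linearly ordered by inclusion, and that exactly $r$ of them are distinct. Then*

$$r+2(s-r)\le c. \tag{3.4}$$

**Proof:** Let $\gamma$ be the number of gaps. It suffices to prove

$$s\le\kappa+\gamma\qquad\text{and}\qquad s-r\le c-\kappa-\gamma, \tag{3.5}$$

since these inequalities sum to (3.4).

Let $x\ne y$ in $Z$ be vectors that are not split, with $A(x)\subseteq A(y)$. By Lemma 3.5(b) and (c), $j(y)<j(x)$. In particular $A(x)\neq A(y)$, as otherwise we could interchange $x$ and $y$. So the non-split vectors in $Z$ have distinct sets. By Lemma 3.5(a), the smallest and largest of these sets differ by fewer than $\kappa$ elements. Hence $Z$ has at most $\kappa$ non-split vectors.

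Split vectors with the same gap have the same value of $j$. By Lemma 3.5(b), $Z$ contains at most one for each gap. This proves the first inequality in (3.5).

For the second, group the vectors in $Z$ by their sets, and order each group by increasing $j$. There are $s-r$ pairs $(x,y)$ that are consecutive within a group. There are $c-\kappa-\gamma$ links outside the main block. We assign distinct such links to the pairs.

Call a pair $(x,y)$ *low* if $x$ is split and rounded down. By Lemma 3.5(c), every other pair becomes low under reflection. It is therefore enough to assign to the low pairs distinct links that come after the main block.

Let $(x,y)$ be a low pair. We first note that $y$ is not rounded up. Otherwise $k=m(y)\in A(y)=A(x)$, so $U_k>U_{j(x)}$ by Lemma 3.4(b). Also $L_k<L_{j(y)}<L_{j(x)}$. Thus $k$ encloses $j(x)$, which is upper in $y$. Then $y$ is split with a gap after the main block, and so it would have been rounded down.

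Next let $m=m(x)$. We have $m\notin A(y)$ and $U_m>U_{j(x)}>U_{j(y)}$, so $L_m\le\alpha(y)$ by Lemma 3.4(a). By (3.2) and (3.3),

$$\sigma_{j(x)}+x_m-L_m=\mu(x)=\mu(y)<\sigma_{j(y)}+L_{j(y)}-L_m.$$

Together with (3.1), this gives

$$w_{j(x)+1}+\cdots+w_{j(y)}>x_m-L_{j(y)}>U_{j(x)+1}-L_{j(y)}.$$

So the ranges of $j(x)+1,\dots,j(y)$ are not pairwise disjoint, and there is a link among these parts. Assign to $(x,y)$ the last such link, say $(l-1,l)$. It comes after the main block. Moreover, $j(x)<l\le j(y)$, and the ranges of $l,\dots,j(y)$ are pairwise disjoint.

Suppose a second low pair $(x',y')$ receives the same link. It belongs to a different group, since within a group the condition $j(x)<l\le j(y)$ determines the pair. Say $A(y)\subsetneq A(y')$.

If $j(y')\le j(y)$, then Lemma 3.5(a) applies with $\rho=1$ and gives a contradiction. So $j(y)<j(y')$. Take $k\in A(y')\setminus A(y)$. Since $k\in A(x')$ and $j(x')<l\le j(y)$, Lemma 3.4(b) gives

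$$U_k>U_{j(x')}>U_{j(y)}.$$

Lemma 3.4(a) now gives $L_k\le\alpha(y)$, so $w_k>U_{j(y)}-\alpha(y)$. By (3.3),

$$\mu(y')\le\mu(y)-w_k<\sigma_{j(y)-1}.$$

But $y'$ is not rounded up, so $\mu(y')>\sigma_{j(y')-1}>\sigma_{j(y)-1}$ by (3.2). This contradiction shows that the assigned links are distinct. □

To turn (3.4) into a count we need some facts on coefficients. Write $[a]=1+q+\cdots+q^a$, and let $M(b_1,\dots,b_d)$ be the largest coefficient of $[b_1]\cdots[b_d]$. Such products have symmetric and unimodal coefficient sequences. The identity used in part (b) below is the one behind the symmetric chain decomposition of de Bruijn et al. (1951).

**Lemma 3.7.** *Let $a,b,b_1,\dots,b_d$ be nonnegative integers.*

*(a) If $b_1+\cdots+b_d\le p-1$, then $M(b_1,\dots,b_d)\le W(p,d)$.*

*(b) $M(a+1,b+1,b_3,\dots,b_d)\ge M(a,b,b_3,\dots,b_d)+M(b,b_3,\dots,b_d)$.*

**Proof:** (a) Increasing an argument decreases no coefficient. Neither does balancing two arguments, because

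$$[a][b]=[a-1][b+1]+q^a[b-a]\qquad(1\le a\le b).$$

(b) Multiply the identity $[a+1][b+1]=q[a][b]+[a+b+2]$ by $[b_3]\cdots[b_d]$. The two terms on the right are symmetric and unimodal about the same center, so their largest coefficients add. Finally, $a+b+2\ge b$. □

We also use the following known property of a product of finite chains: *there is a probability distribution on its maximal chains under which, for each $i$, the element of rank $i$ is uniformly distributed over all elements of rank $i$.* Such products have the normalized matching property (Harper, 1974; Hsieh and Kleitman, 1973), which is equivalent to this statement (Kleitman, 1974). See Engel (1997, Chapter 4).

**Proof of Theorem 3.1:** Example 3.1 gives the lower bound. The upper bound is clear if $d=1$, or if $n$ equals $\sum_iL_i$ or $\sum_iU_i$. Otherwise, by Lemma 3.2, it suffices to bound the number $N$ of maximal vectors for generic data with depth at most $d$, where $d\ge2$.

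Following Mirsky (1971), define the *level* of part $i$ as the largest $k$ for which there are parts $i=i_1\supset\cdots\supset i_k$. Level 1 consists of the inner parts. No part encloses another of the same level, so each level is linearly ordered by $\succ$. Let $b_2,\dots,b_d\ge0$ be the sizes of the remaining levels. They sum to $p-c$.

By Lemma 3.3(b), $A(x)$ meets each of these levels in an initial segment. The lengths of the segments form a point $h(x)$ of

$$X=\{0,\dots,b_2\}\times\cdots\times\{0,\dots,b_d\},$$

and $A(x)\subseteq A(y)$ if and only if $h(x)\le h(y)$. For $z\in X$, let $\nu(z)$ be the number of maximal vectors $x$ with $h(x)=z$. Let $N_i$ be the number of points of $X$ of rank $i$, that is, the coefficient of $q^i$ in $[b_2]\cdots[b_d]$.

For a random maximal chain $z_0<z_1<\cdots$ with the distribution described above, the expectation of $\sum_iN_i\,\nu(z_i)$ is $N$. Fix a chain on which this sum is at least $N$. Let $r\geq 1$ be the number of its points with $\nu(z_i)>0$, and write $\sum_i\nu(z_i)=r+e$. Lemma 3.6 gives $r+2e\le c$.

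By unimodality, the $r$ largest of the numbers $N_i$ can be taken to be consecutive, so their sum is $M(r-1,b_2,\dots,b_d)$. Therefore

$$N\le M(r-1,b_2,\dots,b_d)+e\,M(b_2,\dots,b_d)\le M(r-1+e,\,b_2+e,\,b_3,\dots,b_d),$$

where the second inequality follows from $e$ applications of Lemma 3.7(b). The arguments on the right sum to $r-1+2e+p-c\le p-1$. By Lemma 3.7(a), $N\le W(p,d)$. □

Since $W(p,d)=\binom{p-1}{\lfloor(p-1)/2\rfloor}$ for $d\ge p-1$, we obtain the statement conjectured by Chang et al. (2006).

**Corollary 3.8.** *For any bounds on $p$ parts there are at most $\binom{p-1}{\lfloor(p-1)/2\rfloor}$ nonmajorized shape-types, and this number is attained.*

*Remark.* Example 3.1 is not the only extremal construction. Example 4.2 of Chang et al. (2006) has seven parts, depth 2 and $W(7,2)=4$ types. In it, one long range encloses three separated pairs of short ranges, and two of the types have their middle value in a gap. Shapes of this kind are the reason that Lemma 3.6 is needed in place of a plain antichain argument.

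## 4. Listing the nonmajorized shape-types

We return to integer data and let $d$ be the depth of $(L,U)$. Levels are defined as in the proof of Theorem 3.1. Each level has depth 1, so it can be ordered as in (1.3). Running times count arithmetic operations and comparisons.

**Algorithm 1** (For listing the nonmajorized shape-types)

(a) Compute the levels, and order each of them as in (1.3).

(b) For each level $k$, and each choice of an initial segment in every other level, do the following. Set the chosen segments to their upper bounds and the rest of those levels to their lower bounds. Fill level $k$ in order, and record the result if it is a feasible shape.

(c) Keep the recorded shapes that satisfy condition (b) of Theorem 2.2, and output one of each type.

**Theorem 4.1.** *Let $p\ge2$. Whether a feasible shape is nonmajorized can be decided in time $O(p^3\log p)$. Algorithm 1 outputs exactly one shape of each nonmajorized type, and runs in time $O(dp^4\log p\cdot W(p,d))$.*

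**Proof:** Condition (b) of Theorem 2.2 concerns fewer than $p^2$ vectors. For each of them we must decide whether its coordinates can be matched to ranges containing them. This is a convex bipartite matching problem. It is solved by scanning the coordinates in increasing order and giving each the unused range with least upper bound among those that contain it (Glover, 1967). With a heap this takes time $O(p\log p)$.

Let $x$ be nonmajorized. On each level, replace $x$ by the vector obtained by filling that level in order to the same total. The resulting shape majorizes $x$, so it is equivalent to $x$ and is stable. A stable shape has at most one coordinate strictly between its bounds. Hence this shape is recorded in step (b), and the output is correct.

Let $p_1,\dots,p_d\ge1$ be the sizes of the levels. The polynomial $\prod_{l\ne k}[p_l]$ has at most $p$ coefficients, and each is at most $W(p,d)$ by Lemma 3.7(a). So step (b) makes

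$$\sum_k\prod_{l\ne k}(p_l+1)\le dp\,W(p,d)$$

choices. The tests in step (c) dominate the remaining work, including the removal of repeated types by sorting. □

For fixed $d$ the running time is polynomial in $p$. For depth close to $p$ it does not improve on the $O(p2^p\log p)$ bound for Algorithm 2 of Chang et al. (2006).

We next show that, when $f$ is given by an oracle, no type on the list can be skipped.

**Theorem 4.2.** *Suppose every $L_i\geq 1$ and there are $N\ge2$ nonmajorized shape-types. For any $\theta_1,\dots,\theta_n\ge0$ and any Schur convex $f$, a partition maximizing (1.2) can be found with $N$ evaluations of $f$. If every $\theta_j=1$, each deterministic algorithm that accesses $f$ only by evaluation and is correct for all Schur convex $f$ needs $N$ evaluations in the worst case.*

**Proof:** The first claim follows from Algorithm 1 and Corollary 2.2 of Chang et al. (2006). That corollary states that, for some nonmajorized shape, any partition of this shape that is consecutive in the order of the $\theta_j$ and gives larger numbers to larger parts is optimal.

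For the second claim, let $x^1,\dots,x^N$ represent the nonmajorized types, and take $v\in\{1,2,3\}^N$. Define $f_v(z)$ to be $4$ if $z$ strictly majorizes some $x^i$, to be $v_i$ if $z$ is equivalent to $x^i$, and to be $0$ otherwise. Since the $x^i$ are pairwise incomparable, $f_v$ is well defined. It is Schur convex, and it never takes the value 4 on a feasible shape.

Run the algorithm with $v=(2,\dots,2)$, and suppose it evaluates no vector equivalent to $x^i$. It then behaves identically when $v_i$ is changed to 1 or to 3. But its output must have the type of $x^i$ when $v_i=3$, and must not when $v_i=1$. This is a contradiction. □

Thus, whenever $W(p,d)\ge2$, it is exactly the worst-case number of evaluations that a deterministic algorithm needs for problem (1.2) with $p$ parts and depth at most $d$.

## 5. Bounds that always admit a majorizing shape

Call $(L,U)$ *good* if a majorizing shape exists for every integer $n$ with $\sum_iL_i\le n\le\sum_iU_i$. Bounds of depth 1 are good. The next theorem determines how much nesting can be tolerated.

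**Theorem 5.1.** *$(L,U)$ is good if and only if, for every part $i$ and every nonempty set $S$ of parts enclosed by $i$,*

$$\sum_{j\in S}(U_j-L_j)\le\max_{j\in S}U_j-\min_{j\in S}L_j+1. \tag{5.1}$$

**Proof:** Suppose that for some $n$ there is no majorizing shape. Then there are two nonmajorized types. Apply Lemma 2.1 to a closest pair $x,y$ of these types. By (2.2), part $i$ encloses every member of $Q$, and

$$\sum_{j\in Q}(U_j-L_j)\ge y(Q)-x(Q)=x(P)-y(P)\ge x_i-y_i\ge\max_{j\in Q}U_j-\min_{j\in Q}L_j+2.$$

So (5.1) fails.

For the converse, call part $k$ *first* if $(U_k,L_k)$ is lexicographically largest, and *last* if $(L_k,U_k)$ is lexicographically smallest. We claim that deleting a first or last part from good bounds leaves good bounds.

By reflection, let $k$ be first. Let $n'$ be a feasible total for the other parts, and let $z$ be a majorizing shape for the total $n'+U_k$. Some feasible shape has a coordinate equal to $U_k$, so $z_l=U_k$ for some $l$. Then $U_l=U_k$ and $L_l\le L_k$, so coordinates $k$ and $l$ of $z$ may be exchanged. We may thus assume $z_k=U_k$. Deleting this coordinate leaves a majorizing shape for $n'$, which proves the claim.

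Now suppose that $(L,U)$ is good and that $i$ and $S$ violate (5.1). Repeatedly delete a first or last part other than $i$. No member of $S$ is ever deleted. At the end, $i$ is the only first part and the only last part, so it encloses all the others.

Put $\alpha=\min_{j\in S}L_j$ and $\beta=\max_{j\in S}U_j$. Adding to $S$ a part $k\ne i$ whose range meets $[\alpha,\beta]$ increases $\beta-\alpha$ by at most $U_k-L_k$, so it preserves the violation. We may therefore assume that the parts outside $S\cup\{i\}$ form a set $A$ with ranges above $\beta$ and a set $B$ with ranges below $\alpha$. Take

$$n=U(A)+U(S)+L(B)+\alpha-1.$$

Set $A\cup S$ to its upper bounds, $B$ to its lower bounds, and part $i$ to $\alpha-1$. This is a feasible shape for $n$, and $|B|+1$ of its coordinates sum to $L(B)+\alpha-1$. Let $z$ be a majorizing shape for $n$. If $z_i\ge\alpha$, then any $|B|+1$ coordinates of $z$ sum to at least $L(B)+\alpha$, which is impossible. Hence $z_i<\alpha$.

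On the other hand, the violation of (5.1) gives

$$n\ge U(A)+L(S)+L(B)+\beta+1.$$

So some feasible shape has $A$ at its upper bounds and part $i$ of size at least $\beta+1$. Since $z_i<\alpha\le\beta$, any $|A|+1$ coordinates of $z$ sum to at most $U(A)+\beta$. Thus $z$ does not majorize that shape, a contradiction. □

The term $+1$ in (5.1) comes from integrality. It has no effect if the condition is required at every scale.

**Corollary 5.2.** *The bounds $(tL,tU)$ are good for every positive integer $t$ if and only if no part encloses two parts whose ranges intersect in an interval of positive length.*

**Proof:** If there is no such pair, then (5.1) holds without the $+1$, and this is preserved by scaling. If there is one, it violates (5.1) for $t=2$. □

*Example 5.1.* Hwang and Rothblum (2005) observed that $L=(1,2,2)$ and $U=(5,4,4)$ admit no majorizing shape for $n=9$. Here (5.1) fails for $i=1$ and $S=\{2,3\}$. By Corollary 5.2, this pattern of one range around two overlapping ranges is the only obstruction.

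*Example 5.2.* The bounds $L=(10,70,10,48,10)$ and $U=(100,90,60,50,17)$ have depth 2. The only enclosed ranges are $[70,90]$ and $[48,50]$, which are disjoint, so the bounds are good. This corrects the last assertion of Example 5.2 of Chang et al. (2006), according to which there is no majorizing shape for $219\le n\le226$. For those $n$, the shape $(n-158,\,90,\,10,\,48,\,10)$ is majorizing. Its ordered partial sums $90$, $n-68$, $n-20$ and $n-10$ are each as large as the bounds permit.

## References

Barnes ER, Hoffman AJ, Rothblum UG (1992) Optimal partitions having disjoint convex and conic hulls. Math Program 54:69–86

Bianchi M, Cornaro A, Torriero A (2011) Majorization under constraints and bounds of the second Zagreb index. arXiv:1105.1888

Carroll T, Katona GOH (2008) Bounds on maximal families of sets not containing three sets with $A\cap B\subset C$, $A\not\subset B$. Order 25:229–236

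Chang FH, Chen HB, Guo JY, Hwang FK, Rothblum UG (2006) One-dimensional optimal bounded-shape partitions for Schur convex sum objective functions. J Comb Optim 11:321–339

de Bruijn NG, van Ebbenhorst Tengbergen C, Kruyswijk D (1951) On the set of divisors of a number. Nieuw Arch Wisk 23:191–193

Engel K (1997) Sperner theory. Cambridge University Press, Cambridge

Erdős P (1945) On a lemma of Littlewood and Offord. Bull Amer Math Soc 51:898–902

Glover F (1967) Maximum matching in a convex bipartite graph. Naval Res Logist Quart 14:313–316

Harper LH (1974) The morphology of partially ordered sets. J Combin Theory Ser A 17:44–58

Hsieh WN, Kleitman DJ (1973) Normalized matching in direct products of partial orders. Stud Appl Math 52:285–289

Hwang FK, Rothblum UG (2005) Partition-optimization with Schur convex sum objective functions. SIAM J Disc Math 18:512–524

Kleitman DJ (1974) On an extremal property of antichains in partial orders. The LYM property and some of its implications and applications. In: Hall M, van Lint JH (eds) Combinatorics. Mathematical Centre, Amsterdam, pp 77–90

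Marshall AW, Olkin I (1979) Inequalities: theory of majorization and its applications. Academic Press, New York

Mirsky L (1971) A dual of Dilworth's decomposition theorem. Amer Math Monthly 78:876–877

Nguyen HT, Kreinovich V, Wu B, Xiang G (2012) Computing statistics under interval and fuzzy uncertainty. Studies in Computational Intelligence, vol 393. Springer, Berlin

Xiang G, Ceberio M, Kreinovich V (2007) Computing population variance and entropy under interval uncertainty: linear-time algorithms. Reliab Comput 13:467–488
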